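# Where the GCWA\* Iteration Stops: Tree-Depth and Query Answering under First-Order Schema Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GCWA\*-solutions of a schema mapping are obtained by an iteration that starts from the minimal solutions and repeatedly adds the minimal solutions above their unions. We ask when this iteration stops and when queries can be answered on its limit. The answer depends on the graphs formed by the values that GCWA\*-solutions invent.

Consider all first-order schema mappings whose graphs lie in a given subgraph-closed class. We prove that each of the following holds for all these mappings if and only if the class has bounded tree-depth: the iteration stops for each source instance, the GCWA\*-solutions of each source instance are first-order definable, and first-order query evaluation is decidable. For tree-depth at most $d$, the data complexity of first-order queries is in $d$-EXPSPACE, and it is $d$-EXPSPACE-complete for some mapping and a negated ground atom. The lower bounds use constraints beyond tgds and egds. The upper bounds cover, in particular, all sets of tgds and egds with at most one affected position per relation.

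## 1. Introduction

In relational data exchange, a schema mapping relates a source instance to a set of target instances, its *solutions* [9]. A query is answered by the tuples that it returns on every admissible solution. For non-monotonic queries, admitting all solutions gives poor answers. Hernich [11] proposed to admit only the *GCWA\*-solutions*, which makes sense for arbitrary constraints and respects logical equivalence.

For source-to-target tuple generating dependencies (st-tgds), the GCWA\*-solutions are the unions of minimal solutions. For other constraints, such a union may fail to be a solution. One then adds the minimal solutions that contain it, forms new unions, and continues. The algorithmic results of [11] concern st-tgds, for which this iteration adds nothing. The following example shows what it can do otherwise.

**Example 1.1.** Suppose that a solution contains two paths, each with one distinguished node, its *head*. Nodes before a head carry both bits 0 and 1, the head carries one bit, and later nodes carry none. The two heads must carry the same bit, but their positions are unconstrained.

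For fixed paths there are two minimal solutions, with both heads on the first nodes. Their union is not a solution, and each minimal solution above it has both heads on the second nodes. Every further round advances both heads by one step. Thus the limit of the iteration compares the lengths of two paths, which first-order constraints cannot do.

This article asks for which shapes of target data the iteration stops, and what it costs to query its limit. We describe the shape of a solution by the graph in which two invented values are adjacent if they occur in a common atom. A mapping has *depth at most $d$* if these graphs have tree-depth at most $d$ for all its GCWA\*-solutions. The number of invented values is not restricted. We prove the following.

- For every mapping of bounded depth and every source instance, the iteration stops. One first-order sentence, depending on the source instance, then picks out the GCWA\*-solutions among the solutions (Theorem 4.1).
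- For first-order mappings of depth at most $d$, the data complexity of first-order queries is in $d$-EXPSPACE (Theorem 4.2). For every $d$, some such mapping and a negated ground atom attain this bound (Theorem 5.1).
- Termination, definability and decidability all fail for one first-order mapping whose graphs are paths (Theorem 6.1). Hence bounded tree-depth is the exact frontier among subgraph-closed classes (Theorem 6.3).

For any fixed number of rounds, bounded treewidth suffices for decidability (Remark 6.4). It is the passage to the limit that moves the frontier to tree-depth. The main technical work is the upper bound. Termination follows from a well-quasi-order argument, which gives no complexity bound, so the algorithm works instead with compressed descriptions of infinite families of solutions.

The closest earlier work comes from non-monotonic reasoning. The GCWA\* iteration is the *curbing* construction of Eiter, Gottlob and Gurevich [6], applied to finite ground solutions. This connection is not made in [11]. Eiter and Gottlob [5] proved that propositional curbing is PSPACE-complete. Our case $d=0$ is in essence their theorem, and our hardness proof builds on their idea of evaluating a quantified Boolean formula by minimal upper bounds. We know of no earlier decidability result for the unrestricted iteration with first-order constraints and unboundedly many invented values.

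In data exchange, Hernich [11] showed that first-order queries are undecidable already for two st-tgds, and Calautti et al. [2] cite this as a reason to adopt another semantics. Libkin and Sirangelo [13] classify complexity by the number of open positions per atom, for a semantics without iteration. Our types of bounded-height trees follow Elberfeld, Grohe and Tantau [7] and Gajarský and Hliněný [10]. The well-quasi-order is essentially Ding's [4], and our starred trees resemble the limit configurations used for depth-bounded processes [18].

The article is organized as follows. Section 2 fixes notation, and Section 3 describes GCWA\*-solutions without iteration. Section 4 treats mappings of bounded depth, and Section 5 proves the matching lower bound. Section 6 treats paths and derives the dichotomy.

## 2. Preliminaries

### 2.1. Schema Mappings

Instances are finite sets of atoms over an infinite set of constants. In particular, all solutions in this article are ground. A *schema mapping* $M=(\sigma,\tau,\Sigma)$ consists of a source schema, a target schema and a finite set of constraints. The constraints are invariant under permutations of the constants that fix a finite set $C_M$ pointwise.

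We call $M$ an *FO mapping* if its constraints are first-order sentences, and then $C_M$ is the set of constants they mention. Quantifiers range over the active domain and the constants of the formula. A *solution* for a source instance $S$ is an instance $T$ over $\tau$ with $S\cup T\models\Sigma$. It is *minimal above* an instance $U$ if it is inclusion-minimal among the solutions that contain $U$.

### 2.2. The GCWA\*-Semantics

Fix $M$ and $S$. Write $\langle\mathcal I\rangle$ for the set of unions of nonempty finite subsets of $\mathcal I$. Following [11, Section 5], let $\mathcal T^0$ be the set of minimal solutions. Obtain $\mathcal T^{i+1}$ from $\mathcal T^i$ by adding each solution outside $\langle\mathcal T^i\rangle$ that is minimal above a member of $\langle\mathcal T^i\rangle$. Let $\mathcal T^*=\bigcup_i\mathcal T^i$.

A *GCWA\*-solution* is a solution in $\langle\mathcal T^*\rangle$. The iteration *stops* if $\mathcal T^{i+1}=\mathcal T^i$ for some $i$.

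Put $\mathcal U^0=\{\emptyset\}$ and $\mathcal U^{i+1}=\langle\mathcal T^i\rangle\cup\{\emptyset\}$. The definitions give three facts.

- **(C1)** Each member of $\mathcal T^i$ is minimal above some member of $\mathcal U^i$.
- **(C2)** Each solution that is minimal above a member of $\mathcal U^i$ belongs to $\langle\mathcal T^i\rangle$, and so is a GCWA\*-solution.
- **(C3)** Each $\mathcal T^i$ is invariant under permutations that fix $\operatorname{dom}(S)\cup C_M$ pointwise.

For fixed $M$ and a fixed query $q$, we study the following problem.

> **Eval$(M,q)$**
> *Input:* a source instance $S$ and a tuple $\bar t$ of constants.
> *Question:* Is $\bar t\in q(T)$ for every GCWA\*-solution $T$ for $S$?

Let $\exp_0(n)=n$ and $\exp_{d+1}(n)=2^{\exp_d(n)}$. A quantity is *$d$-exponential* if it is at most $\exp_d(p(n))$, where $n$ is the input size and $p$ is a fixed polynomial. The class $d$-EXPSPACE consists of the problems decidable in $d$-exponential space. Thus $0$-EXPSPACE is PSPACE.

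### 2.3. The Graph of a Solution

A value is *invented* if it lies outside $\operatorname{dom}(S)\cup C_M$. The *graph* of a solution $T$ has the invented values of $T$ as vertices. Two vertices are adjacent if they occur in a common atom. For a class $\mathcal H$ of graphs, $M$ is an *$\mathcal H$-mapping* if the graph of every GCWA\*-solution, for every source instance, is in $\mathcal H$.

A graph has *tree-depth* at most $d$ if its vertices can be arranged in a rooted forest with at most $d$ levels such that each edge joins a vertex to an ancestor. We say that $M$ has *depth at most $d$* if it is an $\mathcal H$-mapping for the class of these graphs. Depth $0$ means that nothing is invented. By depth-first search, a graph without a path on $p$ vertices has tree-depth less than $p$.

**Example 2.1.** Let the target relations be $\mathit{Dept}(\mathit{id},\mathit{name})$ and $\mathit{Emp}(\mathit{id},\mathit{dept},\mathit{name})$. Suppose the constraints say that names are source values, that an employee has only one department, and that no value identifies both an employee and a department. Then all graphs are forests of stars. The mapping has depth at most 2, whatever its other constraints are.

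## 3. GCWA\*-Solutions without Iteration

Fix $M$ and $S$. A *trimming* is a map $f$ from solutions to solutions such that $f(T)\subseteq T$, and $T\subseteq T'$ implies $f(T)\subseteq f(T')$. Let $\kappa(T)$ be the union of all members of $\mathcal T^*$ contained in $T$. The next proposition is a relative of the dismantling of finite posets by beat points [17].

**Proposition 3.1.** *Let $T$ be a solution.*

1. *$\kappa(T)$ is the greatest GCWA\*-solution contained in $T$.*
2. *$T$ is a GCWA\*-solution if and only if every trimming fixes $T$.*

*Proof.* *Ad 1:* Since $T$ is finite, $\kappa(T)\in\mathcal U^i$ for some $i$. Choose a solution $G\subseteq T$ that is minimal above $\kappa(T)$. By (C2), $G$ is a GCWA\*-solution. Every GCWA\*-solution inside $T$ is contained in $\kappa(T)$, so $G=\kappa(T)$.

*Ad 2:* By 1, $\kappa$ is a trimming, which gives the "if" direction. Conversely, let $f$ be a trimming. Suppose that $G$ is minimal above a union $U$ of solutions fixed by $f$. Monotonicity gives $U\subseteq f(G)\subseteq G$, so $f(G)=G$. By (C1) and induction, $f$ fixes all members of $\mathcal T^*$. A GCWA\*-solution is a union of such members and is minimal above itself, so it is fixed too. ∎

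This yields a syntactic criterion for bounded depth. For a set of tgds and egds, the *affected positions* [1] form the least set of target positions with the following property. If a variable in the head of a tgd is existential, or occurs in the body only at affected positions, then its positions in the head are affected.

**Corollary 3.2.** *A mapping defined by st-tgds, target tgds and egds, with at most one affected position per relation, has depth at most 1.*

*Proof.* Let $f(T)$ consist of the atoms of $T$ that have no invented value at an unaffected position. Egds remain true in $f(T)$.

If the body of a tgd is matched in $S\cup f(T)$, extend the match to the head in $T$. An unaffected head position holds either a constant of $M$ or a variable with a body occurrence at a source position or an unaffected position. Its value is therefore not invented, and the head is matched in $f(T)$.

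So $f$ is a trimming. By Proposition 3.1, each atom of a GCWA\*-solution contains at most one invented value. ∎

## 4. Schema Mappings of Bounded Depth

This section proves the two positive results.

**Theorem 4.1.** *Let $M$ be a schema mapping of depth at most $d$, and let $S$ be a source instance. Then the iteration stops. Moreover, there is an FO sentence $\gamma$, depending on $M$ and $S$, such that a solution for $S$ is a GCWA\*-solution if and only if it satisfies $\gamma$.*

**Theorem 4.2.** *Let $M$ be an FO mapping of depth at most $d$, and let $q$ be an FO query. Then Eval$(M,q)$ is in $d$-EXPSPACE. Moreover, every negative instance has a counterexample in $\langle\mathcal T^L\rangle$ for a $d$-exponential number $L$.*

In particular, all FO queries can be evaluated in EXPSPACE under the mappings of Corollary 3.2, without any acyclicity assumption.

Fix $M$ and $S$. Let $C=\operatorname{dom}(S)\cup C_M$. For Theorem 4.2, add the constants of $q$ and $\bar t$ to $C$. Removing them from the graph of a solution does not increase its tree-depth.

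### 4.1. Trees and Patterns

For $0\le i\le d$, let $\Lambda_i$ be the set of atoms over $\tau$ with arguments from $C\cup\{x_1,\dots,x_i\}$ in which, if $i\ge1$, the variable $x_i$ occurs. The number $\lambda=\sum_i|\Lambda_i|$ is polynomial in $|C|$.

An *$i$-tree* $X$ is a finite rooted tree whose root has level $i$. Levels increase by one from parent to child and do not exceed $d$. Each node $v$ of level $j$ has a label $X(v)\subseteq\Lambda_j$. An *entry* of $X$ is a pair $(v,\ell)$ with $\ell\in X(v)$. We write $X_v$ for the subtree at $v$, and omit the prefix $i$ when $i=0$.

A tree represents an instance. Give its non-root nodes distinct values outside $C$. An entry $(v,\ell)$ yields the atom obtained from $\ell$ by replacing each $x_j$ with the value of the level-$j$ node on the path to $v$. Distinct entries yield distinct atoms, so subinstances correspond to sublabellings of the same tree.

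Every GCWA\*-solution is represented by a tree, because the values outside $C$ in an atom form a clique and hence lie on one branch. By (C3), the choice of values is irrelevant, and we identify a tree with its instance.

An *$i$-pattern* is an $i$-tree in which some non-root nodes are *starred*. When forming $X_v$, we forget a star on $v$. For $N\ge1$, the *expansion* $X[N]$ is the tree obtained by recursively replacing each starred node, with its subtree, by $N$ copies. Any two copies of an entry are related by an automorphism of $X[N]$.

An *embedding* $f\colon X\to Y$ of $i$-patterns maps the root to the root and children to children, such that:

- $X(v)\subseteq Y(f(v))$ for all $v$;
- starred nodes are mapped to starred nodes;
- distinct siblings have the same image only if that image is starred.

We write $X\le Y$ if an embedding exists, and $X\equiv Y$ if $X\le Y\le X$. For an entry $a=(v,\ell)$, we write $(X,a)\le(Y,b)$ if $b=(f(v),\ell)$ for some embedding $f$. Embeddings compose. Embeddings between trees are injective, and the projection $X[N]\to X$ is an embedding.

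*Proof of Theorem 4.1.* Higman's lemma [12] implies that finite multisets over a well-quasi-order are well-quasi-ordered by injective domination. By induction on the height, trees with a distinguished entry are therefore well-quasi-ordered by $\le$. Here the distinguished entry is treated as an extra label.

Hence there is a finite set $\mathcal B$ of pairs $(G,A)$, with $A\in G\in\mathcal T^*$, that has the following property. For every $A'\in G'\in\mathcal T^*$, there are $(G,A)\in\mathcal B$ and a permutation $h$ fixing $C$ pointwise with $h(G)\subseteq G'$ and $h(A)=A'$.

Choose $i$ such that all instances in $\mathcal B$ belong to $\mathcal T^i$. By (C3), $\mathcal T^*\subseteq\langle\mathcal T^i\rangle$, so $\mathcal T^{i+1}=\mathcal T^i$.

Let $\gamma$ say that every atom is the image of $A$ under an injective map that fixes $C$ and sends $G$ into the instance, for some $(G,A)\in\mathcal B$. This is first-order. A solution $T$ satisfies $\gamma$ exactly if $T=\kappa(T)$, so Proposition 3.1 applies. ∎

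The rest of this section proves Theorem 4.2. For an entry $a$ of a pattern $X$, let $\operatorname{rk}(X,a)$ be the least $i$ such that, for some $N$, a copy of $a$ lies in a member of $\mathcal T^i$ contained in $X[N]$. The rank is $\infty$ if no such $i$ exists.

**Lemma 4.3.**

1. *If $(X,a)\le(Y,b)$, then $\operatorname{rk}(Y,b)\le\operatorname{rk}(X,a)$.*
2. *If all entries of $X$ have rank less than $i$, then $X[N]\in\mathcal U^i$ for all large $N$.*

*Proof.* *Ad 1:* An embedding $X\to Y$ lifts to an embedding $X[N]\to Y[N']$, where $N'$ is $N$ times the number of nodes of $X$. Indeed, siblings with the same image can be sent to different copies of that image. Now use (C3).

*Ad 2:* A witness in $X[N]$ is also present in every larger expansion, and automorphisms move it to every copy of the entry. There are only finitely many entries. ∎

*Idea of the algorithm.* An atom has finite rank if it lies in a solution $G$ that is minimal above some $U$ whose atoms have smaller rank. We guess $(U,G)$ as a pattern and recurse on the entries of $U$. Sections 4.2 and 4.3 show that patterns of $d$-exponential size suffice at every depth of the recursion. Section 4.4 bounds that depth.

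### 4.2. Types

We consider trees that carry several labellings at once. Fix thresholds $\bar n=(n_1,\dots,n_d)$. The *$\bar n$-type* of a node of level $i$ consists of its labels and, for each $\bar n$-type of level $i+1$, the number of its children of that type, truncated at $n_{i+1}$. The type of a tree is the type of its root. If all thresholds equal $\theta$, we speak of the *$\theta$-type*.

Let $\theta\ge1$ bound the quantifier ranks of $q$ and the constraints. For $1\le i\le d$, define

$$s_d=8^\lambda,\qquad s_i=8^\lambda(\theta+1)^{s_{i+1}},\qquad n_i=\theta s_i,$$

$$m_d=4^\lambda,\qquad m_i=4^\lambda(n_{i+1}+1)^{m_{i+1}},$$

where the recursions apply for $i<d$. At level $i$, there are at most $s_i$ different $\theta$-types with three labellings, and at most $m_i$ different $\bar n$-types with two.

A *pair* $(U,G)$ consists of two labellings $U\subseteq G$ of the same tree, with the same stars if there are any. Put $N_0=\max\{1,n_1,\dots,n_d\}$. By induction on levels, all expansions $(U,G)[N]$ with $N\ge N_0$ have the same $\bar n$-type.

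**Lemma 4.4.** *For a pair $(U,G)$ of trees, its $\bar n$-type determines whether $G$ is a solution, whether $G$ is a solution minimal above $U$, and whether $\bar t\in q(G)$.*

*Proof.* *Step 1: The $\theta$-type of a tree determines whether it is a solution and whether $q$ returns $\bar t$ on it.*

Play the $\theta$-round Ehrenfeucht–Fraïssé game on two trees of equal $\theta$-type. Duplicator answers elements of $C$ by themselves. She maintains a type-preserving isomorphism between the ancestor closures of the chosen nodes.

Each round uses at most one new child of any node, so an unused child of the required type is always available. The labels determine all atoms on the chosen values. The types also determine which nodes and which elements of $C$ belong to the active domain. Hence Duplicator wins, also in the presence of $S$.

*Step 2: Let $P,P'$ be pairs of $i$-trees with equal $\bar n$-type. For every third labelling $H$ of $P$ there is a labelling $H'$ of $P'$ such that $(P,H)$ and $(P',H')$ have equal $\theta$-type.*

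Use downward induction on $i$, and copy the label of the root. Consider the $p$ children of the root of $P$, and the $p'$ children of the root of $P'$, that have a given $\bar n$-type. If $p=p'$, match them and apply the induction hypothesis.

Otherwise $p,p'\ge\theta s_{i+1}$. Split the $p$ children according to their $\theta$-type in $(P,H)$, into at most $s_{i+1}$ parts of sizes $p_j$. Some part has size at least $\theta$. We can therefore write $p'=\sum_jp'_j$ with $\min(p'_j,\theta)=\min(p_j,\theta)$ for all $j$. Apply the induction hypothesis to label $p'_j$ children like a representative of part $j$.

Finally, the $\theta$-type of $(U,G,H)$ determines the $\theta$-type of each component, and whether $U\subseteq H\subsetneq G$. The lemma follows from the two steps. ∎

### 4.3. Tame Patterns

Define, for $1\le i\le d$,

$$r_d=2^\lambda,\qquad c_i=n_im_ir_i+1,\qquad r_{i-1}=2^{\lambda+r_i}(c_ir_i+1)^{r_i}.$$

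For $i\ge1$, the numbers $s_i,n_i,m_i,r_i,c_i$ are $(d-i+1)$-exponential. A pattern is *small* if each node of level $i-1$ has at most $c_i(r_i+1)$ children. For small $X$, both $X$ and $X[N_0]$ have $d$-exponential size.

We define *tame* $i$-patterns and their *signatures* by downward induction. Every $d$-pattern is tame, and its signature is its label.

For $i<d$, let $\mathcal R_{i+1}$ be the set of $\equiv$-classes of tame $(i+1)$-patterns, partially ordered by $\le$. Let $X$ be an $i$-pattern such that $X_u$ is tame for each child $u$ of the root. The *class* of such a child is the class of $X_u$.

Let $W(X)\subseteq\mathcal R_{i+1}$ consist of all classes that are less than or equal to the class of a starred child. A child is *exceptional* if its class is not in $W(X)$. Exceptional children are unstarred. Writing $e(X)$ for their number, we call $X$ tame if

$$e(X)\le c_{i+1}\bigl(r_{i+1}-|W(X)|\bigr).\tag{1}$$

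Its signature consists of the root label, the set $W(X)$, and the multiset of classes of exceptional children.

Inequality (1) allows more exceptional children only when $W(X)$ is smaller. This is what keeps patterns from growing during the recursion.

**Lemma 4.5.** *Let $X,Y$ be tame $i$-patterns with the same signature.*

1. *$X\equiv Y$. There are at most $r_i$ signatures of level $i$, and so $|\mathcal R_i|\le r_i$.*
2. *Let $x,y$ be children of the two roots that have the same class and are both starred or both unstarred. Then every embedding $X_x\to Y_y$ extends to an embedding $X\to Y$.*

*Proof.* *Ad 1:* Map the exceptional children of $X$ bijectively to those of $Y$, preserving classes. Map every other child to a starred child of $Y$ whose class is at least as large. This gives $X\le Y$, and the converse is symmetric. The count follows by downward induction from (1) and the definition of $r_i$.

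*Ad 2:* If $x$ is exceptional, so is $y$, and we choose the bijection to send $x$ to $y$. Otherwise, redirect $x$ to $y$. If $y$ is unstarred in this second case, no other child is mapped to it. ∎

We now come to the central lemma.

**Lemma 4.6 (Compression).** *Let $(U,G)$ be a pair of $i$-trees, $X$ a tame $i$-pattern, $f\colon G\to X$ an embedding, and $v$ a node of $G$. By deleting subtrees that do not contain $v$ and starring some nodes, one can obtain a small pair $(U',G')$ such that:*

- *(a) some embedding $G'\to X$ maps $v$ to $f(v)$;*
- *(b) some embedding $U\to U'$ fixes every node of $U'$;*
- *(c) $(U',G')[N]$ has the $\bar n$-type of $(U,G)$ for all $N\ge N_0$;*
- *(d) $U'$ is tame.*

*Proof.* We use downward induction on $i$. The case $i=d$ is trivial. For $i<d$, drop the index $i+1$ from $n,m,r,c$.

For each child $u$ of the root, apply the induction hypothesis to $(U_u,G_u)$ and $X_{f(u)}$. The distinguished node is $v$ if it lies in this subtree, and $u$ otherwise. Call the result $(U'_u,G'_u)$.

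Call $u$ *pinned* if $f(u)$ is exceptional or the subtree at $u$ contains $v$. Keep all pinned children, unstarred. Group the others by the $\bar n$-type of $(U_u,G_u)$ and the class of $U'_u$. There are at most $mr$ groups. From each group with at least $n$ members, keep one member, star it, and delete the rest. Keep the smaller groups unstarred. This defines $(U',G')$.

At most $e(X)\le cr$ children are mapped by $f$ to exceptional nodes, since those nodes are unstarred. Call all other kept children *ordinary*. There are at most $nmr+1=c$ ordinary children. Hence $(U',G')$ is small.

*Ad (a):* Send each unstarred child $u$ to $f(u)$, using the embedding from the induction hypothesis. If $u$ is starred, then $f(u)$ is not exceptional. Thus $G'_u\le X_{f(u)}\le X_w$ for some starred child $w$ of the root of $X$, and we send $u$ to $w$. Siblings collide only at starred nodes. If $v$ is not the root, it lies at or below a pinned child, so its image is unchanged.

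*Ad (b):* On kept children, use the induction hypothesis. If $u$ was deleted and $u_0$ is the starred member of its group, use $U_u\le U'_u\equiv U'_{u_0}$.

*Ad (c):* Fix an $\bar n$-type of level $i+1$. If no group of that type had $n$ or more members, the number of children of that type is unchanged. Otherwise, it is at least $n$ both in $(U,G)$ and in $(U',G')[N]$.

*Ad (d):* For each ordinary child $u$, we have $U'_u\le G'_u\le X_{f(u)}$, and $f(u)$ is not exceptional. So the class of $U'_u$ lies in $W(X)$. All starred children are ordinary, whence $W(U')\subseteq W(X)$.

If $W(U')=W(X)$, no ordinary child is exceptional in $U'$. Then $e(U')\le e(X)$, and (1) holds for $U'$. Otherwise,

$$e(U')\le e(X)+c\le c\bigl(r-|W(X)|+1\bigr)\le c\bigl(r-|W(U')|\bigr).\qquad\blacksquare$$

### 4.4. Descending Sequences

**Lemma 4.7.** *There is a $d$-exponential number $L$ with the following property. Let $X_0\ge X_1\ge\dots\ge X_L$ be tame patterns, and let $a_j$ be an entry of $X_j$. Then $(X_{j'},a_{j'})\le(X_j,a_j)$ for some $j<j'$.*

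*Proof.* For $d=0$, take $L=\lambda$: two of the entries coincide. Let $d\ge1$.

*Step 1: Few signatures occur in the sequence.* The *weight* of a class in $\mathcal R_1$ is the number of classes less than or equal to it. The weight of a tame pattern is the sum of the weights of its exceptional children, and is at most $c_1r_1^2$.

Let $Y\le X$ be tame. The root label of $Y$ is contained in that of $X$, and $W(Y)\subseteq W(X)$. Suppose that $W(Y)=W(X)$. As this set is downward closed, an embedding sends exceptional children to exceptional children, and it does so injectively. Hence $Y$ has at most the weight of $X$. Equality forces the two multisets of exceptional classes to agree.

Thus, unless the signatures agree, the triple consisting of $|W|$, the weight and the size of the root label decreases lexicographically from $X$ to $Y$. The sequence therefore contains at most

$$z=(r_1+1)(c_1r_1^2+1)(\lambda+1)$$

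different signatures.

*Step 2: Locating the entry.* The *trace* of $(X,(v,\ell))$ consists of $\ell$ and, for each node $u$ on the path from the root to $v$, the signature of $X_u$ and whether $u$ is starred. If two patterns with entries have equal traces, each embeds into the other with the entries matched. This follows by applying Lemma 4.5(1) at $v$ and then Lemma 4.5(2) along the path to the root.

At most $L=z\lambda\prod_{i=1}^d2r_i$ traces occur in the sequence, so two of its $L+1$ members have the same trace. ∎

### 4.5. Proof of Theorem 4.2

We define a predicate $\operatorname{Test}(X,a,j)$ for a pattern $X$, an entry $a$ and $j\ge0$. It is false for $j=0$. For $j\ge1$, it is true if there are a small pair $(U,G)$ and an entry $a'$ of $G$ such that:

1. $(G,a')\le(X,a)$;
2. $G[N_0]$ is a solution minimal above $U[N_0]$;
3. $\operatorname{Test}(U,b,j-1)$ is true for every entry $b$ of $U$.

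**Claim 1.** *If $\operatorname{Test}(X,a,j)$ is true, then $\operatorname{rk}(X,a)<j$.*

*Proof.* Use induction on $j$. All entries of $U$ have rank less than $j-1$. So for large $N$ we have $U[N]\in\mathcal U^{j-1}$, by Lemma 4.3(2). By Lemma 4.4, $G[N]$ is a solution minimal above $U[N]$. Thus $G[N]\in\langle\mathcal T^{j-1}\rangle$ by (C2), and $\operatorname{rk}(G,a')<j$. Apply Lemma 4.3(1). ⌟

**Claim 2.** *If $X$ is tame and $\operatorname{rk}(X,a)<\infty$, then $\operatorname{Test}(X,a,L)$ is true.*

*Proof.* Let $i=\operatorname{rk}(X,a)$. Choose $G\in\mathcal T^i$ inside some $X[N]$ such that $G$ contains a copy $a'=(v,\ell)$ of $a$. By (C1), $G$ is minimal above some $U\in\mathcal U^i$. View $(U,G)$ as a pair on the nodes of $X[N]$. Apply Lemma 4.6 to this pair, the projection to $X$, and $v$.

The resulting small pair $(U',G')$ satisfies condition 1 by (a), and condition 2 by (c) and Lemma 4.4. The pattern $U'$ is tame, and $U'\le G'\le X$. Every entry $b$ of $U'$ is an entry of $U$. By (b) and Lemma 4.3(1),

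$$\operatorname{rk}(U',b)\le\operatorname{rk}(U,b)<i.$$

Consequently, if $\operatorname{Test}(X,a,j)$ is false and $j\ge1$, then $\operatorname{Test}(U',b,j-1)$ is false for some entry $b$ of smaller rank.

Suppose that $\operatorname{Test}(X,a,L)$ is false. Repeating this step gives tame patterns $X_0\ge\dots\ge X_L$ with entries $a_0,\dots,a_L$ of strictly decreasing rank. Lemma 4.7 gives $(X_{j'},a_{j'})\le(X_j,a_j)$ for some $j<j'$. This contradicts Lemma 4.3(1). ⌟

**Claim 3.** *Some GCWA\*-solution $T$ has $\bar t\notin q(T)$ if and only if there is a small pattern $X$ such that $X[N_0]$ is a solution, $\bar t\notin q(X[N_0])$, and $\operatorname{Test}(X,a,L)$ is true for all entries $a$.*

*Proof.* *"If" direction:* For large $N$, Claim 1 and Lemma 4.3(2) give $X[N]\in\mathcal U^L$. By Lemma 4.4, $X[N]$ is a solution with $\bar t\notin q(X[N])$. By (C2), it belongs to $\langle\mathcal T^L\rangle$.

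*"Only if" direction:* Let $X_\top$ be the path with levels $0,\dots,d$, with labels $\Lambda_0,\dots,\Lambda_d$ and all non-root nodes starred. It is tame, and every tree embeds into it. Apply Lemma 4.6 to $(T,T)$ and $X_\top$, obtaining a pair $(X,X)$.

All entries of $T$ have finite rank. By (b), so do all entries of $X$. Since $X$ is tame, Claim 2 applies to them. The other two conditions follow from (c) and Lemma 4.4. ⌟

It remains to bound the space needed to check the condition in Claim 3. Small pairs can be enumerated in $d$-exponential space. Condition 1 is checked by trying all maps between nodes. Condition 2 is checked by trying all subinstances of $G[N_0]$, which has $d$-exponential size. The recursion has depth $L$, so the total space is $d$-exponential.

The "if" direction of Claim 3 also gives the last assertion of Theorem 4.2. ∎

## 5. Hardness at Every Depth

**Theorem 5.1.** *For every $d\ge0$, there is an FO mapping $M$ of depth at most $d$ such that Eval$(M,\neg\mathit{Goal}(0))$ is $d$-EXPSPACE-complete.*

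*Proof.* Membership is Theorem 4.2. Let $K\subseteq\{0,1\}^*$ be complete for $d$-EXPSPACE under polynomial-time reductions.

Truth of quantified Boolean formulas in prenex conjunctive normal form is PSPACE-complete [16]. By padding, some machine computes from a word $x$, within $\exp_d(p(|x|))$ steps, such a formula $\Phi_x$ that is true exactly if $x\notin K$. Here $p$ is a polynomial with $p(|x|)>|x|$. Put $n=p(|x|)$ and $N=\exp_d(n)$, and pad $\Phi_x$ to $N$ variables and $N$ clauses.

The source instance $S_x$ is a linear order on $n$ values, with $x$ written on an initial segment by two unary relations. The mapping will admit no solution unless its source has this form.

*Step 1: Describing $\Phi_x$ in first-order logic.* Consider linearly ordered structures with $N$ elements and the following further relations. Two unary relations $X_0,X_1$ spell a word $x$ when read in order, and the machine halts on $x$ within $N$ steps. Three more relations give the universal variables and the positive and negative occurrences of the padded formula $\Phi_x$.

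This class of structures is decidable in polynomial time. By Fagin's theorem that NP equals existential second-order logic [8], it is defined by a sentence $\exists\bar Z\,\varphi$ with $\varphi$ first-order. By adding dummy arguments, assume that all relations other than the order have the same arity $k$.

*Step 2: Storing such a structure at depth $d$.* For $d\ge1$, we use nested binary numerals, as in [15]. The *$0$-numerals* are the source values, denoting $0,\dots,n-1$.

For $1\le h<d$, an *$h$-numeral* is an invented value $z$ with one $(h-1)$-numeral $y$ for each number below $\exp_{h-1}(n)$. For each such $y$, there is exactly one atom $D_h(z,y,b)$, where $b\in\{0,1\}$. The numeral $z$ denotes the number with these binary digits. Invented numerals are not shared between parents.

A *record* is built like a $d$-numeral, but with $k$ bits in each atom $D_d(z,y,b_1,\dots,b_k)$. It denotes a $k$-tuple of numbers below $N$. A *frame* has exactly one record for each tuple and no unattached numerals. Its invented values form a forest with $d$ levels.

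Equality, order and successor on $h$-numerals are first-order definable by induction on $h$, by comparing digits. The same holds for the components of records. A family of numerals or records is complete if it contains the least value and the successor of each non-maximal member, using lexicographic order for tuples. Hence being a frame is first-order.

A relation $Z$ is stored by exactly one atom $Z(z,b)$ for each record $z$, where the bit $b$ indicates membership. The number $i$ is represented by the record for $(i,\dots,i)$. For $d=0$, we use tuples of source values in place of records.

A *skeleton* is a frame with stored relations, including $\bar Z$, that satisfy $\varphi$ and

$$X_b=\{\exp_d(i)\mid\text{position $i$ of $x$ carries $b$}\}.$$

The last condition is first-order, because a numeral denotes $\exp_{h+1}(i)$ exactly if its only digit 1 is at position $\exp_h(i)$.

Skeletons for $S_x$ exist, and all of them describe $\Phi_x$. They all have the same number of atoms, so none properly contains another.

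*Step 3: The solutions.* Number the variables of $\Phi_x$ from $1$ to $N$. For a word $w\in\{0,1\}^{\le N}$, let $\operatorname{Lit}(w)$ consist of the atoms $\mathit{Lit}(i,w_i)$ for $i\le|w|$, together with both $\mathit{Lit}(i,0)$ and $\mathit{Lit}(i,1)$ for $i>|w|$. Thus $\operatorname{Lit}(w)\subseteq\operatorname{Lit}(w')$ exactly if $w'$ is a prefix of $w$.

The *flag* of a nonempty word $w$ is $\operatorname{fl}(w)=\mathit{Flag}(|w|,w_{|w|})$. The flag of the empty word is $\mathit{Goal}(0)$. A set $V$ of flags *triggers* $w$ in the following cases:

- $|w|=N$, and $w$ satisfies all clauses;
- variable $|w|+1$ is existential, and $V$ contains $\operatorname{fl}(w0)$ or $\operatorname{fl}(w1)$;
- variable $|w|+1$ is universal, and $V$ contains both.

The constraints of $M$ say that a solution consists of a skeleton, a set $\operatorname{Lit}(w)$, and a set $V$ of flags that contains $\operatorname{fl}(w)$ if it triggers $w$. This is first-order, and $M$ has depth at most $d$. Comparable solutions have the same skeleton. We may therefore fix a skeleton and write solutions as $(w,V)$.

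*Step 4: Correctness.* Call $w$ *true* if $\Phi_x$ becomes true when its first $|w|$ variables are set according to $w$. Let $V_w$ be the set of flags of the true extensions of $w$, including $w$ itself. The following are equivalent: $w$ is true; $\operatorname{fl}(w)\in V_w$; $V_w$ triggers $w$; $V_w\setminus\{\operatorname{fl}(w)\}$ triggers $w$.

The map $(w,V)\mapsto(w,V\cap V_w)$ is a trimming. It preserves solutions, because if $V\cap V_w$ triggers $w$, then both $V$ and $V_w$ contain $\operatorname{fl}(w)$. It is monotone, because $V_w\subseteq V_{w'}$ whenever $w'$ is a prefix of $w$. By Proposition 3.1, every GCWA\*-solution has $V\subseteq V_w$. So if one contains $\mathit{Goal}(0)$, then $\Phi_x$ is true.

Conversely, we show by downward induction on $|w|$ that $(w,V_w)$ is a GCWA\*-solution. For $|w|=N$, it is a minimal solution. For $|w|<N$, the union of $(w0,V_{w0})$ and $(w1,V_{w1})$ is $(w,V_w\setminus\{\operatorname{fl}(w)\})$.

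If $w$ is false, this union is the solution $(w,V_w)$. If $w$ is true, the union is not a solution, and $(w,V_w)$ has just one more atom. In both cases (C2) applies.

Hence some GCWA\*-solution contains $\mathit{Goal}(0)$ exactly if $\Phi_x$ is true. So $\neg\mathit{Goal}(0)$ holds in all GCWA\*-solutions for $S_x$ exactly if $x\in K$. ∎

## 6. Paths and the Dichotomy

**Theorem 6.1.** *There is an FO mapping $M$ such that:*

1. *the graph of every GCWA\*-solution is a path;*
2. *for some source instance, the iteration does not stop, and no FO sentence picks out the GCWA\*-solutions among the solutions;*
3. *Eval$(M,q)$ is undecidable for a Boolean conjunctive query $q$ with two negated atoms.*

The source schema has unary relations $\mathit{Init},\mathit{Fin}$ and binary relations $\mathit{Next},\mathit{On}$. A *run* is a nonempty sequence $a_1,\dots,a_n$ of source values with $\mathit{Init}(a_1)$, $\mathit{Fin}(a_n)$ and $\mathit{Next}(a_i,a_{i+1})$ for all $i<n$. A *block on track $e$* is a maximal nonempty interval of positions $i$ with $\mathit{On}(e,a_i)$. A run is *balanced* if all its blocks, on all tracks, have the same length.

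**Lemma 6.2.** *It is undecidable whether a source instance has a balanced run.*

*Proof.* A source instance can describe a finite automaton over $\{0,1\}^3$. Its values are the transitions and the track names $0,1,2$, and the blocks are the maximal intervals of 1s on each track.

We reduce from halting of two-counter machines started with empty counters [14]. An instruction tests both counters for zero and adds $\delta_e\in\{-1,0,1\}$ to counter $e$, for $e=1,2$. Let $p^e_t$ be the first position of block $t$ on track $e$, counting blocks from $0$. Construct an automaton that checks the following.

- All tracks have the same number $s+1$ of blocks, and all begin with a block. For $e=1,2$, we have $p^0_t\le p^e_t$ for $t\le s$, and $p^e_t<p^0_{t+1}$ for $t<s$.
- Some sequence of instructions $I_0,\dots,I_{s-1}$ leads from the initial to the halting state, where $I_t$ assumes counter $e$ to be zero exactly if $p^e_t=p^0_t$. The gap after block $t<s$ has length $2$ on track $0$ and length $2+\delta_e$ on track $e$, with $\delta_e$ taken from $I_t$.

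Finite memory suffices: the automaton guesses $I_t$ at position $p^0_t$ and remembers its last two guesses.

In a balanced run,

$$p^e_{t+1}-p^0_{t+1}=p^e_t-p^0_t+\delta_e.$$

So these offsets are the counter values of a halting computation. Conversely, a halting computation gives a balanced run with any block length greater than all its counter values. ∎

*Proof of Theorem 6.1.* The target relations are $\mathit{Lab},E,\mathit{First},\mathit{Last},K$ and $B$. The constraints are the following first-order conditions.

- **(P1)** $\mathit{Lab}$ is a function from a set of invented values, the *cells*, to source values. $\mathit{First}$ and $\mathit{Last}$ each consist of one cell, with a label in $\mathit{Init}$ and $\mathit{Fin}$, respectively. $E$ is a bijection from the cells other than the last to the cells other than the first, and labels along $E$ satisfy $\mathit{Next}$. The atom $K(e,u)$ holds exactly if $u$ is a cell with $\mathit{On}(e,\mathit{Lab}(u))$.
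- **(P2)** $B(e,u,b)$ implies $K(e,u)$ and $b\in\{0,1\}$. Call $(e,u)\in K$ *empty*, *half* or *full* if it has zero, one or two bits. It is nonempty exactly if $u$ has no $E$-predecessor $u'$ with $K(e,u')$, or has one for which $(e,u')$ is full. If it is full, then $u$ has an $E$-successor $u'$ with $K(e,u')$.
- **(P3)** All half pairs have the same bit.

*Ad 1:* By (P1), the relation $E$ consists of a *main path*, labelled by a run, and possibly some disjoint cycles. If one solution contains another, they have the same labelled main path. So deleting all atoms on the cycles is a trimming, and Proposition 3.1 gives assertion 1.

We next compute the iteration. A solution that is minimal above an instance supported on its main path has no cycles. A union of solutions with different main paths is contained in no solution. We may therefore fix a labelled main path, with blocks of lengths $\ell_1,\dots,\ell_p$. If $p=0$, there is just one solution on this path, and it is minimal. Assume $p\ge1$, and put $\ell=\min_j\ell_j$.

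By (P2), each block has exactly one half position, with full positions before it and empty positions after it. By (P3), the solutions on this path are thus the instances $T(\bar i,b)$, where $1\le i_j\le\ell_j$ is the half position of block $j$ and $b$ is the common bit. We have $T(\bar i,b)\subseteq T(\bar i',b')$ exactly if

$$\bigl(b=b'\text{ and }i_j\le i'_j\text{ for all }j\bigr)\quad\text{or}\quad\bigl(i_j<i'_j\text{ for all }j\bigr).$$

Write $D(t,b)=T((t,\dots,t),b)$ for $1\le t\le\ell$. The minimal solutions are $D(1,0)$ and $D(1,1)$. A union of instances $D(t,b)$ is either such an instance or of the form $D(t,0)\cup D(t,1)$. The minimal solutions above the latter are $D(t+1,0)$ and $D(t+1,1)$ if $t<\ell$, and there are none if $t=\ell$.

It follows that the GCWA\*-solutions on this path are exactly the instances $D(t,b)$. Moreover, $D(t,b)$ first appears in $\mathcal T^{t-1}$.

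*Ad 2:* Take a source instance with one track whose runs are all nonempty binary words. Blocks can be arbitrarily long, so the iteration does not stop.

The instance $T((\ell_1,\dots,\ell_p),0)$ is first-order interpretable in its run, and it is a GCWA\*-solution exactly if the run is balanced. A defining FO sentence would therefore make $\{1^a01^a\mid a\ge1\}$ a regular language.

*Ad 3:* Let

$$q=\exists e\,\exists u\,\bigl(K(e,u)\wedge\neg B(e,u,0)\wedge\neg B(e,u,1)\bigr).$$

This query is false in $T(\bar i,b)$ exactly if $i_j=\ell_j$ for all $j$. It is also false when there are no blocks. Hence some GCWA\*-solution falsifies $q$ exactly if the source has a balanced run. Apply Lemma 6.2. ∎

We can now state the dichotomy.

**Theorem 6.3.** *Let $\mathcal H$ be a class of finite graphs closed under isomorphism and subgraphs. The following statements are equivalent.*

1. *$\mathcal H$ has bounded tree-depth.*
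2. *For every FO $\mathcal H$-mapping and every source instance, the iteration stops.*
3. *For every FO $\mathcal H$-mapping and every source instance, some FO sentence picks out the GCWA\*-solutions among the solutions.*
4. *For every FO $\mathcal H$-mapping $M$ and every FO query $q$, Eval$(M,q)$ is decidable.*

*Proof.* Statement 1 implies the others by Theorems 4.1 and 4.2. If it fails, the graphs in $\mathcal H$ contain arbitrarily long paths, so $\mathcal H$ contains all paths. The mapping of Theorem 6.1 is then an $\mathcal H$-mapping and refutes statements 2–4. ∎

**Remark 6.4.** For an FO mapping, a fixed source instance and fixed $i$, membership in $\langle\mathcal T^i\rangle$ is definable in monadic second-order logic with quantification over sets of atoms. Satisfiability in this logic is decidable on finite structures of bounded treewidth [3]. So if $\mathcal H$ has bounded treewidth, FO queries over the solutions in $\langle\mathcal T^i\rangle$ are decidable for every FO $\mathcal H$-mapping. The undecidability in Theorem 6.1 is thus due to the unbounded iteration.

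## 7. Conclusion

For first-order schema mappings, bounded tree-depth is the exact condition on subgraph-closed classes under which the GCWA\* iteration stops, has a first-order definable limit, and permits query evaluation. Each additional level of depth costs exactly one exponential in space.

Two questions remain open. First, the mappings in Theorems 5.1 and 6.1 use constraints beyond tgds and egds, so mappings defined by tgds and egds alone may have lower complexity or a wider decidable range. Second, Theorem 4.2 bounds the number of rounds needed to answer a fixed query. We have not bounded the number of rounds after which the whole iteration stops.
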